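\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{{\bf The Winner Problem for Dependent Players:\\ Limit Theorems for Almost All Sample Sizes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{quote}
{\bf Abstract.}
Let $A_n=\arg\max_{i\le n}X_i$, where the $X_i$'s have asymptotically proportional tails with coefficients $c_i$. For independent $X$'s, Davydov and Rotar proved that $P\{A_n=i\}\sim c_i/\sum_{j\le n}c_j$. We prove this formula, for all $n$ outside a set of logarithmic density zero, when the $X$'s are increasing functions of a stationary Gaussian sequence whose correlations tend to zero, however slowly and irregularly. The coefficients are assumed to have a positive continuous limiting profile and a sum growing at least as a power of $n$. The same holds for moving averages with arbitrary square-summable coefficients and innovation density $e^{-V}$, where $V''$ is bounded away from $0$ and $\infty$. The exceptional set cannot be removed, and no rate can be given for its density. These results rest on a necessary and sufficient condition for the integral form of the formula to hold outside such a set, valid under any stationary dependence without ties. For Gaussian sequences whose spectrum is not purely singular, the condition is that the maximum grows as $\sqrt{2\ln n}$.
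\end{quote}

\bigskip\noindent Keywords: limit theorem, argmaximum, stationary Gaussian sequence, Berman's condition, long memory, logarithmic density, records.

\section{Introduction}

Let $X_1,X_2,\dots$ be positive random variables (r.v.'s) with continuous distribution functions (d.f.'s) $F_i$. We think of them as the gains of players and call $A_n=\arg\max\{X_1,\dots,X_n\}$ the winner. Set
\[
p_{in}=P\{A_n=i\},\qquad \nu_i(x)=-\ln F_i(x).
\]
Davydov and Rotar \cite{DR} considered independent $X$'s for which $\nu_i(x)$ behaves as $c_ir(x)$ for large $x$, uniformly in $i$. They proved that if $b_n=c_1+\dots+c_n\to\infty$, then
\begin{equation}\label{formula}
p_{in}\sim\alpha_{in}:=\frac{c_i}{b_n}.
\end{equation}
Further results for independent players are in \cite{DR2} and \cite{ZMM}.

The motivating example in \cite{DR} is a machine with many parts, one of which will be the first to fail. Parts of one machine are seldom independent, and this paper asks how much of (\ref{formula}) is due to independence. The question is non-trivial even for identically distributed $X$'s, since stationarity does not make the location of the maximum uniform \cite{SS1}.

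Asymptotic uniformity is known under mixing conditions; see \cite{LLR}, \cite{FS}, \cite{SS2}. For a Gaussian sequence $Z_i$ with correlations $\rho(k)$, this theory needs Berman's condition $\rho(k)\ln k\to0$ \cite{Berman}, or a close variant. Beyond that condition, limit theorems for the maximum assume some regularity of $\rho$; see \cite{MY}, \cite{McC}, \cite{LM}. For moving averages with light tails, the theory in \cite{Rootzen} and \cite{KL} assumes summable coefficients. When one knows only that $\rho(k)\to0$, the classical result is the first-order law of Pickands \cite{Pickands}:
\begin{equation}\label{first}
\frac{\max_{i\le n}Z_i}{\sqrt{2\ln n}}\to1\quad\text{in probability}.
\end{equation}

Our goal is to show that the condition $\rho(k)\to0$ alone gives (\ref{formula}) for regular coefficients and almost all $n$, and that the reason lies in the rough relation (\ref{first}). No limit theorem for the maximum is needed.

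The idea is as follows. The r.v.'s
\[
Y_i=-\ln\nu_i(X_i)
\]
have the Gumbel d.f.\ $\exp\{-e^{-y}\}$. In the \textit{basic example} $\nu_i=c_ir$, the winner is $\arg\max(Y_i+\ln c_i)$. Since $P\{Y_i>y\}\le e^{-y}$, under any dependence
\begin{equation}\label{budget}
0<m_n:=E\max_{i\le n}Y_i\le\ln n+1 .
\end{equation}
Suppose that the $Y$'s are stationary and that the chance of each player is nearly linear in that player's own coefficient. We show that the winner then obeys a version of (\ref{formula}) in which the coefficients are multiplied by random factors. This forces $m_{2n}-m_n\ge\ln2-o(1)$, with equality only if the factors are trivial. By (\ref{budget}), equality must hold on almost all scales.

Deriving a mixed Poisson structure of extremes from an invariance property is a known idea; see \cite{RA}, \cite{BL}. Lemma \ref{mix} below is in that spirit. Finding good scales from the increments of a monotone quantity is familiar from entropy arguments such as \cite{Tao}.

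\section{Main Results}

A set $\N$ of positive integers has \textit{logarithmic density one} if
\[
\sum_{n\le N,\ n\notin\N}\frac1n=o(\ln N).
\]
A limit relation holds \textit{for almost all $n$} if it holds as $n\to\infty$ along such a set.

Throughout, we assume the following.
\begin{enumerate}
\item The sequence $Y_i$ is strictly stationary. We extend it to all $i\in\mathbb Z$.
\item For $i\ne j$, the distribution of $Y_i-Y_j$ has no atoms.
\end{enumerate}
These conditions concern only the dependence between the $X$'s, and not the $F_i$'s.

\subsection{A local limit theorem}

Let $F_i(X_i)=F(Z_i)$, where $Z=(Z_i)$ is a stationary sequence with marginal d.f.\ $F$. Thus $Y_i=\psi(Z_i)$, where $\psi=-\ln(-\ln F)$. We consider three classes of sequences. Gaussian sequences are always taken with mean zero and variance one.
\begin{description}
\item[(I)] $Z$ is Gaussian, and $\rho(k)=EZ_0Z_k\to0$.
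\item[(II)] $Z_i=\sum_{j\in\mathbb Z}a_j\xi_{i-j}$, where $\sum a_j^2=1$. The $\xi$'s are i.i.d.\ with mean zero and density $e^{-V}$, where $V\in C^2$ and $1/K\le V''\le K$ for a constant $K$.
\item[(III)] $Z$ is Gaussian, its spectral measure is not purely singular, and (\ref{first}) holds.
\end{description}
Condition 2 is automatic in these classes; see Section \ref{prelim}.

The tail condition is that of \cite{DR}:
\begin{equation}\label{tail}
\nu_i(x)=c_ir(x)(1+\delta_i(x)),\qquad x>0.
\end{equation}
Here $c_i>0$, the function $r$ is positive, continuous and non-increasing, $r(0)=\infty$, and $r(\infty)=0$. The quantities $1+\delta_i(x)$ lie between two positive constants, and $\delta_i(x)\to0$ as $x\to\infty$ uniformly in $i$. We allow $F_i$, $c_i$ and $\delta_i$ to depend on $n$, provided that these requirements hold uniformly in $n$.

On the coefficients we impose the following condition: for some $\gamma>0$ and some continuous function $g$ on $[0,1]$,
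\begin{equation}\label{profile}
b_n\ge n^\gamma\ \text{ for large }n,\qquad \max_{i\le n}|n\alpha_{in}-g(i/n)|\to0 .
\end{equation}
For instance, $c_i=i^s$ with $s\ge0$ corresponds to $g(x)=(s+1)x^s$.

\begin{Theorem}\label{local}
Let $Z$ belong to one of the classes (I)--(III). There is a set $\N$ of logarithmic density one, depending only on the distribution of $Z$, with the following property. If (\ref{tail}) and (\ref{profile}) hold, then for every $\eps>0$, as $n\to\infty$ along $\N$,
\[
p_{in}\sim\alpha_{in}\quad\text{uniformly in $i\le n$ such that } g(i/n)\ge\eps,
\]
and $\sum_{i\le n}|p_{in}-\alpha_{in}|\to0$.
\end{Theorem}

In particular, for identically distributed $X$'s, $np_{in}\to1$ along $\N$ uniformly in all $i\le n$. For $c_i=i^s$, the only possible limit of $A_n/n$ along all integers is the d.f.\ $x^{s+1}$ found in \cite{DR}. The exceptional set is discussed in Section \ref{except}.

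The next statement has no exceptional set. For i.i.d.\ r.v.'s it is due to R\'enyi \cite{Renyi}.

\begin{Corollary}\label{records}
Let $Z$ belong to one of the classes (I)--(III), and let $R_n$ be the number of upper records among $Z_1,\dots,Z_n$. Then $R_n/\ln n\to1$ in $L^1$ as $n\to\infty$.
\end{Corollary}

\subsection{Integral limit theorems}

Now let $(Y_i)$ be any sequence satisfying Conditions 1 and 2. For a function $g\ge0$ on $[0,1]$, set
\[
A_n(g)=\arg\max_{1\le i\le n}\{Y_i+\ln g(i/n)\}.
\]
This is the winner in the basic example with weights $c_i=g(i/n)$. We say that the \textit{winner law} holds along $\N$ if, for every positive continuous $g$, the distribution of $A_n(g)/n$ converges weakly along $\N$ to the distribution with density $g/\int_0^1g$.

Divide the players into $k\le n$ \textit{teams}
\[
B_j=\{i:\ (j-1)n/k<i\le jn/k\},\qquad j=1,\dots,k.
\]
Given $w\in(0,\infty)^k$, assign the weight $w_l$ to all members of $B_l$, and let $P_j(w)$ be the probability that the winner belongs to $B_j$. Denote by $w^{j,t}$ the vector $w$ with the $j$-th coordinate replaced by $t$.

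We say that the \textit{response is linear} along $\N$ if one can choose $k=k_n\to\infty$ so that for every $C>1$, along $\N$,
\begin{equation}\label{lin}
\sup_{w,\,t\in[1/C,\,C]^k}\ \sum_{j=1}^k\left|\frac{P_j(w^{j,t_j})}{t_j}-\frac{P_j(w)}{w_j}\right|\to0 .
\end{equation}
In words, a small team that doubles its weight doubles its chance. The condition does not compare the chances of different teams, and it involves no mixing.

\begin{Theorem}\label{criterion}
Under Conditions 1 and 2, the winner law holds for almost all $n$ if and only if the response is linear for almost all $n$. In this case, $\max_{i\le n}Y_i/\ln n\to1$ in $L^1$ along all integers.
\end{Theorem}

For Gaussian sequences, the criterion takes a simple form.

\begin{Theorem}\label{gauss}
Let $Y_i=\psi(Z_i)$, where $Z$ is a stationary Gaussian sequence whose spectral measure is not purely singular. Then the winner law holds for almost all $n$ if and only if (\ref{first}) is true.
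\end{Theorem}

\section{Proofs}

We use the following standard facts. If $\sum_{n\le N}|u_n|/n=o(\ln N)$, then $u_n\to0$ for almost all $n$. Countably many limit relations that hold for almost all $n$ hold along one common set of logarithmic density one. If differentiable convex functions converge pointwise on an open convex set to a differentiable function, then their gradients converge locally uniformly.

\subsection{A basic formula}

Let the response be linear along $\N$. Fix $d\ge2$, and for $a=1,\dots,d$ let $G_a$ be the union of the teams $B_j$ with $(a-1)k/d<j\le ak/d$. The $G_a$'s are consecutive intervals, and $|G_a|\sim n/d$. For a non-zero $c\in[0,\infty)^d$, set
\[
\Phi_n(c)=E\max_{a\le d}\Big\{\max_{i\in G_a}Y_i+\ln c_a\Big\}-m_n .
\]

\begin{Lemma}\label{mix}
Every infinite subset of $\N$ contains a subsequence along which
\begin{equation}\label{basic}
\Phi_n(c)\to E\ln\sum_{a=1}^dc_aW_a\qquad\text{for all }c\in(0,\infty)^d,
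\end{equation}
where $W$ is a random vector with $W_a\ge0$ and $\sum W_a=1$.
\end{Lemma}

\noindent{\bf Proof.} The functions $\Phi_n$ vanish at ${\bf 1}=(1,\dots,1)$ and are uniformly Lipschitz in $(\ln c_a)$. Hence, along a subsequence, they converge on $(0,\infty)^d$ to a function $\Phi$, and
\begin{equation}\label{hom}
\Phi(tc)=\Phi(c)+\ln t,\qquad t>0.
\end{equation}

Let $T_j=\max_{i\in B_j}Y_i$ and $h(w)=E\max_j\{T_j+\ln w_j\}-m_n$. By Condition 2, $h$ is continuously differentiable, and $\partial_jh(w)=P_j(w)/w_j$.

Fix $\eta\in(0,1)$ and $c\in[\eta,1]^d$. Set $w_j=c_a$ for $B_j\subset G_a$, so that $h(w)=\Phi_n(c)$. Let $\omega_j$ be independent r.v.'s, independent of the $Y$'s, with values $\eta$ and $1$ and with means $w_j$. For $w(s)=w+s(\omega-w)$, $0\le s\le1$, we have
\[
\frac{d}{ds}Eh(w(s))=E\sum_j(\omega_j-w_j)\Big[\partial_jh(w(s))-\partial_jh\big(w(s)^{j,w_j}\big)\Big],
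\]
because the subtracted term does not depend on $\omega_j$. By (\ref{lin}), the right-hand side tends to zero uniformly in $s$. So,
\[
\Phi_n(c)=Eh(\omega)+o(1).
\]

Set $T=\max T_j$. The r.v.\ $T-\max_j\{T_j+\ln\omega_j\}$ lies in $[0,\ln(1/\eta)]$. It exceeds a number $y\in(0,\ln(1/\eta))$ exactly when $\omega_j=\eta$ for all teams with $T_j\ge T-y$. Let $L_a(y)$ be the number of such teams in $G_a$, and let $z={\bf 1}-c$. Then
\[
-Eh(\omega)=\int_0^{\ln(1/\eta)}E\prod_{a=1}^d\Big(\frac{z_a}{1-\eta}\Big)^{L_a(y)}dy .
\]
This is a polynomial in $z$. Its coefficient at $z^\kappa$, where $\kappa$ is a multi-index, lies between $0$ and $(1-\eta)^{-|\kappa|}\ln(1/\eta)$. Take a further subsequence along which all coefficients converge. By dominated convergence, $f(z)=-\Phi({\bf 1}-z)$ is on $[0,1-\eta)^d$ the sum of a power series with non-negative coefficients. These coefficients are determined by $f$, so they do not depend on $\eta$. Since $f(0)=0$, we may write
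\[
f(z)=\sum_{\kappa\ne0}\frac{(|\kappa|-1)!}{\kappa!}\,u_\kappa z^\kappa,\qquad z\in[0,1)^d,\quad u_\kappa\ge0 .
\]

From (\ref{hom}) we get $\sum_a(1-z_a)\partial_af(z)=1$. Set $u_0=1$, and let $e_a$ be the coordinate vectors. Comparing coefficients gives
\[
\sum_{a=1}^du_{\kappa+e_a}=u_\kappa\qquad\text{for all }\kappa .
\]
Hence there is an exchangeable sequence with values in $\{1,\dots,d\}$ in which every initial word with letter counts $\kappa$ has probability $u_\kappa$. By de Finetti's theorem, $u_\kappa=EW^\kappa$ for a random probability vector $W$. Therefore,
\[
f(z)=\sum_{l\ge1}\frac1lE\Big(\sum_az_aW_a\Big)^l=-E\ln\sum_a(1-z_a)W_a .
\]
Together with (\ref{hom}), this proves (\ref{basic}). \done

\subsection{Proof of Theorem \ref{criterion}}

Set $H_n(g)=E\max_{i\le n}\{Y_i+\ln g(i/n)\}$. Sufficiency is contained in the following lemma.

\begin{Lemma}\label{scales}
Let the response be linear for almost all $n$. Then $m_n\sim\ln n$ along all integers. Moreover, there is a set $\N_0$ of logarithmic density one such that for every Riemann integrable $g\ge0$ on $[0,1]$ with $\int g>0$, along $\N_0$,
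\begin{equation}\label{H}
H_n(g)-m_n\to\ln\int_0^1g,
\end{equation}
and $A_n(g)/n$ converges in distribution to the law with density $g/\int g$.
\end{Lemma}

\noindent{\bf Proof.} Let (\ref{lin}) hold along a set $\N$ of logarithmic density one, and fix $d$. For large $n\in\N$, set
\[
\Delta_n=-\frac1d\sum_a\Phi_n(e_a)=m_n-\frac1d\sum_am_{|G_a|}\ge0 .
\]
The second equality uses stationarity. For the other $n$'s, set $\Delta_n=0$.

Let $D>d$. For large $n$, we have $\Delta_n\le m_n-m_{\lceil n/D\rceil}$. A non-negative increment $m_l-m_{l-1}$ enters the last difference only if $l\le n\le D(l-1)$, and the sum of $1/n$ over these $n$'s is at most $\ln D$. Hence,
\begin{equation}\label{upper}
\sum_{n\le N}\frac{\Delta_n}{n}\le m_N\ln D+O(1).
\end{equation}

Now consider a subsequence from Lemma \ref{mix}. Since $\Phi_n(e_a)\le\Phi_n(e_a+\eta{\bf 1})$ for every $\eta>0$,
\begin{equation}\label{corner}
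\limsup\Phi_n(e_a)\le E\ln W_a\in[-\infty,0].
\end{equation}
By the inequality between the arithmetic and geometric means,
\begin{equation}\label{lower}
\liminf\Delta_n\ge-E\,\frac1d\sum_a\ln W_a\ge\ln d,
\end{equation}
and the last inequality is strict unless $W={\bf 1}/d$ almost surely. In particular, $\liminf\Delta_n\ge\ln d$ along the whole of $\N$.

It follows that $\sum_{n\le N}(\ln d-\Delta_n)_+/n=o(\ln N)$. We compare this with (\ref{upper}) and (\ref{budget}) and let $D\downarrow d$. This gives $m_N\sim\ln N$ and
\[
\sum_{n\le N}\frac{|\Delta_n-\ln d|}{n}=o(\ln N).
\]
So $\Delta_n\to\ln d$ along a set $\N_0\subset\N$ of logarithmic density one, which we take to be the same for all $d$.

Along $\N_0$, relation (\ref{lower}) leaves only $W={\bf 1}/d$. Thus, for positive $c$,
\begin{equation}\label{step}
\Phi_n(c)\to\ln\Big(\frac1d\sum_ac_a\Big).
\end{equation}
Also, $\Phi_n(e_a)\to-\ln d$ for each $a$, by (\ref{corner}) and the convergence of $\Delta_n$.

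Next, let $c\ne0$ have zero coordinates. By homogeneity, we may assume that $c_a=1$ for some $a$. For $\eta\in(0,1)$, let $c\vee\eta$ be the vector with coordinates $\max(c_l,\eta)$. Passing from $c$ to $c\vee\eta$ increases the weighted maximum $M$ by $(\max_{i\le n}Y_i+\ln\eta-M)_+$, which is a non-increasing function of $M$. Since $c\ge e_a$,
\[
0\le\Phi_n(c\vee\eta)-\Phi_n(c)\le\Phi_n(e_a\vee\eta)-\Phi_n(e_a)\to\ln(1+(d-1)\eta).
\]
Letting $\eta\to0$, we get (\ref{step}) for this $c$ too.

Let $c_a^-$ and $c_a^+$ be the infimum and the supremum of $g$ on $[\frac{a-2}d,\frac{a+1}d]\cap[0,1]$. For large $d$, and then large $n$, the quantity $H_n(g)-m_n$ lies between $\Phi_n(c^-)$ and $\Phi_n(c^+)$. As $d\to\infty$, both averages $d^{-1}\sum c_a^\pm$ tend to $\int g$. This proves (\ref{H}).

Finally, for a continuous $f$, the function $s\mapsto H_n(ge^{sf})-m_n$ is convex, and its derivative at zero is $Ef(A_n(g)/n)$. By (\ref{H}), this derivative tends to $\int fg/\int g$. \done

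The last assertion of Theorem \ref{criterion} follows from $m_n\sim\ln n$ and the bound $E(\max_{i\le n}Y_i-\ln n)_+\le1$.

To prove necessity, suppose that the winner law holds along an infinite set $\N$. For a positive continuous $g$, along $\N$,
\[
H_n(g)-m_n=\int_0^1E\ln g\big(A_n(g^s)/n\big)\,ds\to\int_0^1\frac{\int g^s\ln g}{\int g^s}\,ds=\ln\int g .
\]
Split $\{1,\dots,n\}$ into a fixed number $k$ of consecutive intervals whose lengths, divided by $n$, tend to positive limits $\ell_j$. Let $T_j$ be the maxima of the $Y$'s over them. Enclosing step functions between continuous ones, we get $E\max_j\{T_j+\ln w_j\}-m_n\to\ln\sum\ell_jw_j$. These functions are convex in $(\ln w_j)$. Hence, locally uniformly in $w\in(0,\infty)^k$,
\begin{equation}\label{blocks}
P\{T_j+\ln w_j>T_l+\ln w_l\ \text{ for all }l\ne j\}\to\frac{\ell_jw_j}{\sum_l\ell_lw_l}.
\end{equation}
We note for later use that, by (\ref{blocks}), the differences $T_l-T_1$ have the same joint limiting distribution as for independent $Y$'s.

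For $k$ teams, (\ref{blocks}) shows that the upper limit of the supremum in (\ref{lin}) is at most $k\cdot C/(k/C)^2=C^3/k$. Taking $C=k^{1/4}$ and letting $k=k_n$ grow slowly enough, we obtain (\ref{lin}) along $\N$. \done

\subsection{High values in classes (I)--(III)}\label{prelim}

We treat the three classes together. In each of them we may write
\[
Z_i=\langle v_i,\xi\rangle,\qquad v_i\in\ell^2,\quad\|v_i\|=1,\quad\langle v_i,v_j\rangle=\rho(i-j),
\]
where $\xi=(\xi_l)$ is an i.i.d.\ sequence as in (II). In the Gaussian case, $K=1$. Moreover, there are vectors $u_i\in\ell^2$ of a common norm $U$ and a correlation function $\rho_1$ such that
\begin{equation}\label{u}
\langle u_i,v_j\rangle=\rho_1(i-j),\qquad\rho_1(0)=1,\qquad\rho_1(k)\to0 .
\end{equation}
In (I) and (II), take $u_i=v_i$. In (III), let $\beta>0$ be the mass of the absolutely continuous part of the spectral measure. Then $\rho=\beta\rho_1+(1-\beta)\rho_2$, where $\rho_1,\rho_2$ are correlation functions, and $\rho_1(k)\to0$ by the Riemann--Lebesgue lemma. Represent them by unit vectors $v_i'$ and $v_i''$, and take $v_i=\sqrt\beta\,v_i'\oplus\sqrt{1-\beta}\,v_i''$ and $u_i=\beta^{-1/2}v_i'\oplus0$.

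The equality $|\rho_1(k)|=1$ with $k\ne0$ would make $\rho_1$ periodic. Therefore,
\[
\rho_*:=\sup_{k\ne0}|\rho(k)|<1 .
\]
In particular, $(Z_i,Z_j)$ has a density for $i\ne j$. So Condition 2 holds, and the $X$'s have no ties. Relation (\ref{first}) has not been used so far.

Let $\lambda(t)=\ln Ee^{t\xi_l}$ and $\Lambda(t)=\ln Ee^{tZ_0}=\sum_l\lambda(tv_{0l})$. A density proportional to $e^{tx-V(x)}$ has variance between $1/K$ and $K$, by the Cram\'er--Rao and Brascamp--Lieb \cite{BrL} inequalities. Hence $1/K\le\Lambda''\le K$. The Legendre transform $I$ of $\Lambda$ then satisfies $I(0)=I'(0)=0$ and $1/K\le I''\le K$. Define $x_n>0$ and $\theta=\theta_n$ by
\[
I(x_n)=\ln n,\qquad\theta=I'(x_n).
\]
Both numbers are of order $\sqrt{\ln n}$, their ratio lies in $[1/K,K]$, and $\theta x_n-\Lambda(\theta)=\ln n$.

Set $Q=-\ln(1-F)$. As $x\to\infty$,
\begin{equation}\label{Q}
I(x)\le Q(x)\le I(x)+O(x).
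\end{equation}
The left inequality is Chernoff's bound. For the right one, tilt $Z_0$ exponentially so that its mean is $x+2\sqrt K$. By Chebyshev's inequality, the tilted law gives mass at least $3/4$ to $(x,x+4\sqrt K)$, and undoing the tilt yields the bound.

The density of $Z_0$ is positive and continuous. It is log-concave, since log-concavity is preserved by convolutions and weak limits. So $Q$ is convex. Comparing $Q'(x)$ with difference quotients of step $\sqrt x$, we get $Q'(x)=I'(x)+O(\sqrt x)$. Consequently, $\psi(x)\sim I(x)$ and $\psi'(x)\sim I'(x)$ as $x\to\infty$. For a fixed small $\eps>0$ and large $n$, this gives
\begin{equation}\label{psi}
\begin{aligned}
|\psi'(x)-\theta|&\le5K\eps\theta&&\text{if }|x-x_n|\le4\eps\theta,\\
\psi'(x)&\le4K^2\theta&&\text{if }x_n-4\eps\theta\le x\le3x_n+1 .
\end{aligned}
\end{equation}

\begin{Lemma}\label{low}
In classes (I)--(III), for all $\eps>0$ and $C\ge1$,
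\[
P\Big\{\max_{i\le n/C}Z_i<x_n-\eps\theta\Big\}=O(n^{-2}).
\]
\end{Lemma}

\noindent{\bf Proof.} We may assume $\eps$ to be small. In (I) and (III), $x_n=\theta=\sqrt{2\ln n}$ and (\ref{first}) holds; for (I), this is Pickands' theorem. Here $F$ is the standard normal d.f., and by Ehrhard's inequality \cite{Ehrhard}, the function
\[
\chi(x)=F^{-1}\Big(P\Big\{\max_{i\le n/C}Z_i\le x\Big\}\Big)
\]
is concave. Let $0<\eta<\eps$. For large $n$, we have $\chi((1-\eta)\theta)\le0$ by (\ref{first}), while the union bound gives $\chi((1+\eta)\theta)\ge F^{-1}(1-n^{-2\eta})\ge\sqrt\eta\,\theta$. By concavity,
\[
\chi((1-\eps)\theta)\le-\frac{\eps-\eta}{2\sqrt\eta}\,\theta .
\]
For small $\eta$, this is less than $-2\theta$, which suffices.

In (II), write $Z=Z'+Z''$, where $Z'$ is a finite moving average and the coefficients of $Z''$ have $\ell^2$-norm at most $\eta$. Then $Ee^{tZ_0''}\le e^{K\eta^2t^2/2}$. So, for a small fixed $\eta$ and large $n$, $P\{|Z_0''|>\eps\theta/3\}\le n^{-3}$. By (\ref{Q}), for some $\delta>0$ and large $n$,
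\[
P\{Z_0'>x_n-2\eps\theta/3\}\ge P\{Z_0>x_n-\eps\theta/3\}-n^{-3}\ge n^{\delta-1}.
\]
Among the $Z_i'$ with $i\le n/C$, we can select a number of order $n$ of independent ones. The probability that none of them exceeds $x_n-2\eps\theta/3$ is smaller than any power of $n$. A union bound for the $Z_i''$ completes the proof. \done

For $u\in\ell^2$, set $S(u)=\sum_lu_lV'(\xi_l)$. The series converges almost surely, since $EV'(\xi_l)=0$ and $EV'(\xi_l)^2\le K$. We need two consequences of the inequality
\begin{equation}\label{taylor}
V(x+s)\le V(x)+sV'(x)+Ks^2/2 .
\end{equation}

First, (\ref{taylor}) with $-s$ in place of $s$ gives
\[
Ee^{t\xi_l+sV'(\xi_l)}\le e^{Ks^2/2}\int e^{tx-V(x-s)}dx=e^{\lambda(t)+st+Ks^2/2}.
\]
Multiplying over $l$ and using Fatou's lemma, we get
\[
E\exp\{\theta Z_i+s(S(u)-\theta\langle u,v_i\rangle)\}\le\exp\{\Lambda(\theta)+Ks^2\|u\|^2/2\}.
\]
So, by Markov's inequality, for $\tau>0$,
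\begin{equation}\label{score}
P\{Z_i\ge x_n-3\eps\theta,\ |S(u)-\theta\langle u,v_i\rangle|\ge\tau\theta\}\le\frac2n\exp\Big\{3\eps\theta^2-\frac{\tau^2\theta^2}{2K\|u\|^2}\Big\}.
\end{equation}

Second, for every Borel set $\Gamma$ of sequences,
\begin{equation}\label{shift}
P\{\xi-su\in\Gamma\}\ge E\big[e^{-sS(u)-Ks^2\|u\|^2/2};\ \xi\in\Gamma\big].
\end{equation}
Indeed, the finite-dimensional likelihood ratios of $\xi-su$ with respect to $\xi$ converge almost surely to the density of the absolutely continuous part. By (\ref{taylor}), their limit is at least the exponential in (\ref{shift}).

\subsection{Proof of Theorem \ref{gauss}}

Call weights $w_1,\dots,w_n$ \textit{$C$-admissible} if $0\le w_j\le C$ for all $j$, and $w_j\ge1/C$ for at least $n/C$ consecutive indices. Let
\[
q_i(t)=P\Big\{Y_i+\ln t>\max_{j\le n,\ j\ne i}(Y_j+\ln w_j)\Big\}.
\]
This is the chance of player $i$ when the weight $w_i$ is replaced by $t$.

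\begin{Lemma}\label{response}
In classes (I)--(III), for every $C>1$ there is a sequence $\eps_n\to0$ such that
\[
|q_i(t)-tq_i(1)|\le\eps_n\big(q_i(1)+1/n\big)
\]
for all $C$-admissible weights, all $i\le n$ and all $t\in[1/C,C]$.
\end{Lemma}

\noindent{\bf Proof.} Let $t,t'\in[1/C,C]$, and fix a small $\eps>0$ with $12K\eps<1-\rho_*$. All estimates below are uniform in $i$, $t$, $t'$ and the weights. Set $\tau=3U\sqrt{K\eps}$. Let $\Gamma$ be the set of sequences $\xi$ for which player $i$ wins with weight $t$ and
\begin{description}
\item[(a)] $x_n-2\eps\theta\le Z_i\le x_n+\eps\theta$, and $\max_{j\le n}Z_j\le3x_n$;
\item[(b)] $|S(u_i)-\theta|\le\tau\theta$;
\item[(c)] $Z_j<x_n-3\eps\theta$ for all $j\ne i$ such that $|\rho_1(j-i)|>\eps$.
\end{description}

We first check that
\begin{equation}\label{good}
P\{\xi\in\Gamma\}\ge q_i(t)-o(1/n).
\end{equation}
By (\ref{Q}) and the convexity of $I$, the upper bounds in (a) fail with probability at most $n^{-1}e^{-\eps\theta^2}+n^{-2}$. By Lemma \ref{low}, outside an event of probability $O(n^{-2})$ there is a $j$ with $w_j\ge1/C$ and $Z_j\ge x_n-\eps\theta$. If $i$ wins, then $Y_i\ge Y_j-2\ln C$, and (\ref{psi}) gives the lower bound in (a). By (\ref{score}), the probability that (a) holds and (b) fails is $o(1/n)$.

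Condition (c) involves a bounded number of $j$'s. For such a $j$, take $u=v_i-v_j$ and write $\rho=\rho(i-j)$. Then
\[
\langle u,v_i\rangle=1-\rho=-\langle u,v_j\rangle,\qquad\|u\|^2=2(1-\rho).
\]
The r.v.\ $S(u)$ is at distance at least $(1-\rho)\theta$ from one of the points $\pm(1-\rho)\theta$. Applying (\ref{score}) to $i$ and to $j$, we get
\[
P\{\min(Z_i,Z_j)\ge x_n-3\eps\theta\}\le\frac4n\exp\Big\{3\eps\theta^2-\frac{(1-\rho_*)\theta^2}{4K}\Big\}=o(1/n).
\]
This proves (\ref{good}).

Now set $B=2\ln C+1$, $\sigma=\ln(t/t')+9K^2B\eps$ and $s=\sigma/\theta$. For small $\eps$, we have $|\sigma|\le B$. Take $\xi\in\Gamma$ and replace it by $\xi+su_i$. By (\ref{u}), $Z_j$ changes by $s\rho_1(j-i)$. For large $n$, (\ref{psi}) shows the following.
\begin{itemize}
\item The increment of $Y_i$ is at least $\sigma-5KB\eps$.
\item If $j\ne i$ and $Z_j\ge x_n-3\eps\theta$, then $|\rho_1(j-i)|\le\eps$ by (c), and $Y_j$ changes by at most $4K^2B\eps$.
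\item If $Z_j<x_n-3\eps\theta$, then after the shift $Y_i-Y_j\ge\eps\theta^2/4>2\ln C$.
\end{itemize}
By the choice of $\sigma$, after the shift player $i$ wins with weight $t'$. Hence, by (\ref{shift}), (b) and (\ref{good}),
\[
q_i(t')\ge P\{\xi-su_i\in\Gamma\}\ge e^{-\sigma-B\tau-o(1)}P\{\xi\in\Gamma\}\ge\frac{t'}{t}\,e^{-L\sqrt\eps}q_i(t)-o(1/n),
\]
where $L$ depends only on $C$, $K$ and $U$. It remains to apply this to the pairs $(1,t)$ and $(t,1)$, and to recall that $\eps$ is arbitrarily small. \done

Let $w\in[1/C,C]^n$. Since $\sum_iq_i(w_i)=1$, Lemma \ref{response} shows that $\sum_iq_i(1)$ is bounded. Summing the bound of the lemma over $i$, we obtain (\ref{lin}) with $k_n=n$. So, in classes (I)--(III), the response is linear along all integers, and by Theorem \ref{criterion} the winner law holds for almost all $n$. This includes the sufficiency in Theorem \ref{gauss}. Necessity follows from the last assertion of Theorem \ref{criterion}, because $\psi(x)\sim x^2/2$. \done

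\subsection{Proof of Theorem \ref{local}}

Take $\N_0$ from Lemma \ref{scales} and set $\N=\{n:3n\in\N_0\}$. This set has logarithmic density one. Below, $n\to\infty$ along $\N$.

For a Riemann integrable $f\ge0$ on $[-1,2]$ with $\int f>0$, we now define $H_n(f)$ and $A_n(f)$ using the players $-n<j\le2n$ with weights $f(j/n)$. By stationarity and Lemma \ref{scales},
\begin{equation}\label{wide}
H_n(f)-m_{3n}\to\ln\Big(\frac13\int f\Big),\qquad P\{A_n(f)/n\in J\}\to\frac{\int_Jf}{\int f}
\end{equation}
for every interval $J$.

Let $q_i$ correspond to the weights $w_j=n\alpha_{jn}$. By (\ref{profile}), $\int_0^1g=1$, and for every large $C$ these weights are eventually $C$-admissible. Hence, by Lemma \ref{response}, for a fixed $t>0$,
\begin{equation}\label{lead}
\begin{aligned}
E\Big(Y_i+\ln t-\max_{j\ne i}(Y_j+\ln w_j)\Big)_+&=\int_0^tq_i(y)\frac{dy}{y}\\
&\ge(t-o(1))q_i(1)-o(1/n).
\end{aligned}
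\end{equation}

By compactness, it suffices to consider a subsequence along which $i=i_n$ satisfies $i/n\to x$ with $g(x)>0$. We first prove that
\begin{equation}\label{q}
nq_i(1)\to1 .
\end{equation}
We assume $x>0$. For $x=0$, the argument is the same with left and right interchanged.

Extend $g$ continuously by constants outside $[0,1]$. For a small $\eps>0$, set
\[
\omega=\eps+\sup_{|y-y'|\le3\eps}|g(y)-g(y')|,\qquad t_\pm=g(x)\pm2\omega>0,
\]
\[
J=(x-2\eps,x-\eps],\qquad D=(0,1-3\eps]\setminus J .
\]
Let $J_n$ and $D_n$ consist of the integers $j$ with $j/n$ in $J$ and in $D$, respectively. For large $n$ and $j\in J_n$, we have $0<i-j<3\eps n$, and therefore
\begin{equation}\label{close}
|w_{l+i-j}-g(l/n)|\le\omega\qquad\text{whenever }1\le l+i-j\le n .
\end{equation}

\textit{Upper bound.} Let $g_-=(g-\omega)_+$. Start with the players of $D_n$ and add those of $J_n$ one at a time, from left to right, all with weights $g_-(l/n)$. When $j$ is added, the maximum increases by the positive part of the lead of $j$ over the players already present. The shift by $i-j$ sends $j$ to $i$ and sends those players into $\{1,\dots,n\}\setminus\{i\}$. By stationarity and (\ref{close}), the mean increase is at least the expectation in (\ref{lead}) with $t=t_-$. Thus,
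\[
H_n(g_-1_{D\cup J})-H_n(g_-1_D)\ge|J_n|\big[(t_--o(1))q_i(1)-o(1/n)\big].
\]
By (\ref{wide}), the left-hand side tends to $\ln(1+\int_Jg_-/\int_Dg_-)\le\eps g(x)/\int_Dg_-$. Since $|J_n|\sim\eps n$,
\[
\limsup nq_i(1)\le\frac{g(x)}{t_-\int_Dg_-}.
\]

\textit{Lower bound.} Let $g_+=(g+\omega)1_{[-3\eps,1]}$. If $j\in J_n$ wins with weights $g_+(l/n)$, then it beats every other $l$ with $1\le l+i-j\le n$. By stationarity and (\ref{close}), $P\{A_n(g_+)=j\}\le q_i(t_+)$. We sum over $j\in J_n$ and use (\ref{wide}) and Lemma \ref{response}. This gives
\[
\liminf nq_i(1)\ge\frac{g(x)}{t_+\int g_+}.
\]
Both bounds tend to one as $\eps\to0$, and (\ref{q}) follows.

It remains to take the $\delta$'s into account. By (\ref{tail}),
\[
-\ln r(X_j)=Y_j+\ln c_j+\ln(1+\delta_j(X_j)).
\]
The left-hand side is a non-decreasing function of $X_j$. The last term is bounded, and it tends to zero uniformly in $j$ as $Y_j+\ln c_j\to\infty$. Since $c_j=w_jb_n/n$ and $\psi\sim I$, Lemma \ref{low} and (\ref{profile}) show that
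\[
P\Big\{\max_{j\le n}(Y_j+\ln c_j)<\frac\gamma2\ln n\Big\}=O(n^{-2}).
\]
Only players within a bounded distance of this maximum can win. Outside the event above, the last term is uniformly small for all of them. So, for every $\eta>0$ and large $n$,
\[
q_i(w_ie^{-\eta})-O(n^{-2})\le p_{in}\le q_i(w_ie^{\eta})+O(n^{-2}).
\]
With Lemma \ref{response} and (\ref{q}), this yields $p_{in}\sim w_i/n=\alpha_{in}$.

Finally, $\sum|p_{in}-\alpha_{in}|=2\sum(\alpha_{in}-p_{in})_+$. The indices with $g(i/n)<\eps$ contribute at most $\eps+o(1)$ to the last sum, and the others contribute $o(1)$. \done

\subsection{Proof of Corollary \ref{records}}

Take all weights equal to one. Then $q_n(1)$ is the probability that $Z_n$ is a record. Inequality (\ref{lead}) uses only Lemma \ref{response}, so it holds along all integers. It gives $m_n-m_{n-1}\ge(1-o(1))q_n(1)-o(1/n)$. Hence, by (\ref{budget}),
\[
ER_n\le(1+o(1))\ln n .
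\]

Fix $\lambda>1$ and an integer $L$. Let $\zeta_k$ be the indicator of a record in $(\lambda^{k-1},\lambda^k]$. For all $k$ outside a set of natural density zero, the interval $[2\lambda^{k+L},4\lambda^{k+L}]$ contains some $n\in\N_0$. Apply (\ref{blocks}) along subsequences on which $\lambda^k/n$ converges. It shows that, along these $k$'s, the vector $(\zeta_{k+1},\dots,\zeta_{k+L})$ has the same limit as for i.i.d.\ observations. The coordinates of this limit are independent with mean $1-1/\lambda$.

Averaging over $k$ and letting $L\to\infty$, we get $k^{-1}(\zeta_1+\dots+\zeta_k)\to1-1/\lambda$ in $L^1$. Since $(1-1/\lambda)/\ln\lambda\to1$ as $\lambda\downarrow1$, it follows that $E(1-R_n/\ln n)_+\to0$. Together with the bound on $ER_n$, this proves the corollary. \done

\section{On the exceptional set}\label{except}

We begin with an example in which the winner law does not hold for almost all $n$.

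\medskip
\noindent\textbf{EXAMPLE.} Let $n_1=4$ and $n_{j+1}=2^{n_j}$. Let $Z=(Z'+Z'')/\sqrt2$, where $Z'$ is Gaussian white noise, and $Z''$ is an independent Gaussian sequence with correlations $\rho_2(k)=\prod_j\cos(2\pi k/n_j)$. The spectral measure of $Z''$ is the law of $\sum\pm2\pi/n_j$ with independent random signs. It has no atoms, so $Z$ is ergodic.

Take $n=\sqrt{n_{j+1}}$. If $k\le n$ is a multiple of $n_j$, then $1-\rho_2(k)=O(n^{-2})$. Hence $E\max_{i\le n}Z_i''\le\sqrt{2\ln n_j}+o(1)=o(\sqrt{\ln n})$, and (\ref{first}) fails. By Theorem \ref{gauss}, the condition $\rho(k)\to0$ in (I) cannot be weakened to ergodicity. \ $\square$

\medskip
Within class (I), the exceptional set is unavoidable, and its size cannot be bounded any further.

\begin{Theorem}\label{sharp}
Let $\eta_N>0$ and $\eta_N\to0$. There is a stationary Gaussian sequence with $\rho(k)\downarrow0$ that has the following properties.
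\begin{description}
\item[(A)] Along some sequence of $n$'s, $A_n(g)/n$ converges in distribution to the arcsine law, for every positive continuous $g$.
\item[(B)] If the winner law holds along $\N$, then $\N$ has lower natural density zero, and
\[
\sum_{n\le N,\ n\notin\N}\frac1n\ge\eta_N\ln N\qquad\text{for infinitely many }N .
\]
\end{description}
\end{Theorem}

\noindent{\bf Proof.} We may assume that $\eta_N<1/4$ and $\eta_N\ln N\to\infty$. With independent standard normal $\xi_i^{(l)}$, set
\[
Z_i=\sum_{l\ge1}2^{-l/2}W_i^{(l)},\qquad W_i^{(l)}=\tau_l^{-1/2}\big(\xi_{i+1}^{(l)}+\dots+\xi_{i+\tau_l}^{(l)}\big).
\]
Then $\rho(k)=\sum_l2^{-l}(1-|k|/\tau_l)_+\downarrow0$. We take $\tau_l=\lceil N_l^{1-2\eta_{N_l}}\rceil$ and choose the integers $N_l$ successively, so large that
\[
\eta_{N_l}\le4^{-l},\qquad\ln\tau_l\ge4^l,\qquad\tau_l\ge4^l\tau_{l-1},
\]
and one more condition holds. Let $S^{(l)}=\sum_{k<l}2^{-k/2}W^{(k)}$, and split $\{1,\dots,\tau_l\}$ into $l$ nearly equal intervals. We require that, with probability at least $1-1/l$, the maxima of $S^{(l)}$ over these intervals differ by less than $2^{-l}$.

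This is possible because $S^{(l)}$ is a finitely dependent Gaussian sequence, fixed before $\tau_l$ is chosen. If $\sigma^2$ is its variance, its maximum over $n/l$ consecutive indices is $\sigma\sqrt{2\ln n}+o_P(1)$ as $n\to\infty$; see \cite{Berman}.

\textbf{(A)} Let $n=\tau_l$. For $k\ge l$, the process $W_i^{(k)}-W_0^{(k)}$, $0\le i\le n$, is a Gaussian random walk with step variance $2/\tau_k$. So the total oscillation on $\{1,\dots,n\}$ of the terms of $Z$ with $k>l$ is $O_P(2^{-l})$. For $k=l$, the walk may be written as $\sqrt2\,B(i/n)$, where $B$ is a Brownian motion.

The $Y$-value of the winner $A_n(g)$ is within $\ln(\max g/\min g)$ of $\max Y_i$. By (\ref{first}) and the relation $\psi'(x)\sim x$, its $Z$-value is within $O_P(1/\sqrt{\ln n})=O_P(2^{-l})$ of $\max Z_i$.

Among our $l$ intervals, take the one where $W^{(l)}$ attains its maximum, and compare the winner with the point maximizing $S^{(l)}$ on that interval. The oscillation of $W^{(l)}$ on the interval is $o_P(1)$. Hence
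\[
B(A_n(g)/n)\ge\max_{[0,1]}B-o_P(1).
\]
The maximum point of $B$ is almost surely unique and has the arcsine distribution. This proves (A).

\textbf{(B)} We use an anti-concentration argument from \cite{CCK}. Let finitely many $W_j$ be jointly Gaussian standard r.v.'s with pairwise correlations less than one, and let $\mu_j$ be constants. Then $\max(W_j+\mu_j)$ has a density bounded by $E\max|W_j|$.

Indeed, regression on $W_j$ shows that the conditional probability $G_j(x)$ that the maximum is attained at $j$, given $W_j=x$, is non-decreasing in $x$. The normal density satisfies $\varphi(x)\le\int_x^\infty|y|\varphi(y)dy$. Therefore,
\[
\varphi(x)G_j(x)\le E\big[|W_j|;\ \text{the maximum is attained at }j\big],
\]
and it remains to sum over $j$.

Let $4\tau_l\le n\le N_l$. Let $M'$ and $M''$ be the maxima of $Z$ over the first and the last thirds of $\{1,\dots,n\}$. The restrictions of $W^{(l)}$ to these thirds are independent. By the random walk representation, the maximum of $|W^{(l)}|$ over $\tau_l$ consecutive indices has a sub-Gaussian tail with absolute constants. Hence
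\[
E\max_{i\le n}|W_i^{(l)}|=O\big(\sqrt{\ln(n/\tau_l)}\big)=O\big(2^{-l}\sqrt{\ln n}\big).
\]
Condition on all $W^{(k)}$ with $k\ne l$, and on $W^{(l)}$ in the first third. The density bound gives
\[
P\{|M'-M''|\le1/\sqrt{\ln n}\}=O(2^{-l/2}).
\]
By (\ref{first}) and $\psi'(x)\sim x$, it follows that $P\{|\psi(M')-\psi(M'')|\le1\}\to0$ along these $n$'s.

On the other hand, by (\ref{blocks}), $\psi(M')-\psi(M'')$ converges along $\N$ to the logistic distribution. So, for large $l$, the set $\N$ does not meet $[4\tau_l,N_l]$. Finally, $\tau_l/N_l\to0$, and the sum of $1/n$ over this interval is $2\eta_{N_l}\ln N_l-O(1)$. \done

\section{Concluding Remarks}

\begin{enumerate}
\item For the sequence of Theorem \ref{sharp}, the response is linear along all integers. So (\ref{lin}) along a given set does not imply the winner law along the same set. The averaging over scales in Lemma \ref{scales} is essential.

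\item For independent players, \cite{DR} needs no regularity of the $c_i$'s and gives uniformity in all $i$. Theorem \ref{local} assumes (\ref{profile}), which excludes, for example, $c_i=i^s$ with $s<0$. It also makes no claim about the ratio $p_{in}/\alpha_{in}$ where $g$ vanishes.

\item By Theorem \ref{criterion}, relation (\ref{first}) is necessary for every stationary Gaussian sequence satisfying Condition 2. We have proved that it is sufficient unless the spectral measure is purely singular and $\rho(k)\not\to0$. In that remaining case the vectors $u_i$ of (\ref{u}) need not exist, and we do not know the answer.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Berman} Berman, S.M., 1964. Limit theorems for the maximum term in stationary sequences. Ann. Math. Statist. 35, 502--516.

\bibitem{BL} Biskup, M., Louidor, O., 2016. Extreme local extrema of two-dimensional discrete Gaussian free field. Comm. Math. Phys. 345, 271--304.

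\bibitem{BrL} Brascamp, H.J., Lieb, E.H., 1976. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. 22, 366--389.

\bibitem{CCK} Chernozhukov, V., Chetverikov, D., Kato, K., 2015. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. Probab. Theory Related Fields 162, 47--70.

\bibitem{DR} Davydov, Yu., Rotar, V., 2024. The distribution of argmaximum or a winner problem. Statist. Probab. Lett. 211, 110152; arXiv:2305.05967.

\bibitem{DR2} Davydov, Yu., Rotar, V., 2025. Point process approach to the winner problem. arXiv:2503.02473.

\bibitem{Ehrhard} Ehrhard, A., 1983. Sym\'etrisation dans l'espace de Gauss. Math. Scand. 53, 281--301.

\bibitem{FS} Ferreira, H., Scotto, M., 2002. On the asymptotic location of high values of a stationary sequence. Statist. Probab. Lett. 60, 475--482.

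\bibitem{KL} Kl\"uppelberg, C., Lindner, A., 2005. Extreme value theory for moving average processes with light-tailed innovations. Bernoulli 11, 381--410.

\bibitem{LLR} Leadbetter, M.R., Lindgren, G., Rootz\'en, H., 1983. Extremes and Related Properties of Random Sequences and Processes. Springer.

\bibitem{LM} Li, J., Muirhead, S., 2026. The maximum of a strongly correlated Gaussian process. arXiv:2605.20700.

\bibitem{McC} McCormick, W.P., 1980. Weak convergence for the maxima of stationary Gaussian processes using random normalization. Ann. Probab. 8, 483--497.

\bibitem{MY} Mittal, Y., Ylvisaker, D., 1975. Limit distributions for the maxima of stationary Gaussian processes. Stochastic Process. Appl. 3, 1--18.

\bibitem{Pickands} Pickands, J., 1967. Maxima of stationary Gaussian processes. Z. Wahrsch. Verw. Gebiete 7, 190--223.

\bibitem{Renyi} R\'enyi, A., 1962. Th\'eorie des \'el\'ements saillants d'une suite d'observations. Ann. Fac. Sci. Univ. Clermont-Ferrand 8, 7--13.

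\bibitem{Rootzen} Rootz\'en, H., 1986. Extreme value theory for moving average processes. Ann. Probab. 14, 612--652.

\bibitem{RA} Ruzmaikina, A., Aizenman, M., 2005. Characterization of invariant measures at the leading edge for competing particle systems. Ann. Probab. 33, 82--113.

\bibitem{SS2} Samorodnitsky, G., Shen, Y., 2012. Distribution of the supremum location of stationary processes. Electron. J. Probab. 17, no.\ 42.

\bibitem{SS1} Samorodnitsky, G., Shen, Y., 2013. Is the location of the supremum of a stationary process nearly uniformly distributed? Ann. Probab. 41, 3494--3517.

\bibitem{Tao} Tao, T., 2016. The logarithmically averaged Chowla and Elliott conjectures for two-point correlations. Forum Math. Pi 4, e8.

\bibitem{ZMM} Zhang, C., Miao, B., Mao, T., 2026. Asymptotic probabilities of attaining the maximum in heterogeneous Gaussian samples. arXiv:2605.21155.

\end{thebibliography}

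\end{document}
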